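# A Sharp Square-Root Law for Client Selection with Random Weights in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wireless federated learning (FL) scheduler can explore by adding an independent random weight to each client's utility and then solving its resource allocation problem. Convergence analyses usually treat the K selected clients as K independent draws. We determine how many independent draws they are worth in the worst case. Under resource block constraints, including assignment and quota constraints, the variance of the average selected update exceeds its independent value by a factor of at most $(c_*+o(1))\sqrt K$. This holds for all utilities and all weight distributions, and $c_*\approx1.3$ is the optimal constant in a one-dimensional Gaussian inequality. The random weight mechanism of Zheng et al. attains the bound, including the constant. With a hard energy budget and integer energy costs of range $\Delta$, the worst-case factor is of order $\min(K,\Delta\sqrt K)$. For $\Delta\ge K$, the selected clients can be worth only one independent draw. The same factor governs the stochastic error of FedProx under packet errors.**

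***Index Terms*—Federated learning, client selection, order sampling, design effect, Gaussian isoperimetry**

## I. Introduction

In federated learning (FL), a server averages the updates of $K$ clients in each communication round [1]. Averaging $K$ independently drawn updates divides their variance by $K$. This fact underlies the analysis of partial participation in FedProx [2].

A wireless scheduler must also account for channel quality, resource blocks (RBs) and energy. Zheng, Zhu, Hu, Zhang and Schmeink [3] do so by maximizing the sum of channel-aware utilities and independent random weights, subject to an RB constraint and an energy budget. The random weights gain influence as training proceeds. However, the convergence proof in [3] concerns independent draws, whereas the optimization couples the clients. This work asks how much of the factor $K$ survives that coupling.

Existing FL analyses leave this question open. The general sampling theory in [4] assumes nonpositive covariances of product form between aggregation weights. The FedProx rates in [5] use uniform sampling.

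In survey sampling, the worst-case variance ratio relative to independent draws was studied by Gabler [6]. It is at most one for conditional Poisson sampling [7] and pivotal sampling [8]. The same ratio is known as the spectral independence constant in the analysis of Markov chains [9].

Selecting the $K$ largest independent scores is called order sampling, and Rosén [10] developed its asymptotic theory under regularity conditions. Positive correlations occur already for weighted sampling without replacement [11], for which [12] gives concentration bounds. For minimum spanning trees with independent, non-identical weights, pairwise correlation ratios are unbounded [13]. Priority sampling removes correlations through threshold-dependent estimator weights [14], but this changes the aggregation rule. To our knowledge, the worst-case growth of the variance ratio in $K$ has not been determined, even for order sampling.

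The contributions are as follows:

- We bound the variance ratio by $2+4\sqrt K$ for every scheduler with a single-exchange property. The class contains top-$K$ selection, maximum-weight matroid bases, and client–RB assignment of the kind used in [15].
- We find the sharp asymptotic constant $c_*$ for this class. The mechanism of [3] attains it for every sufficiently regular utility profile, at a suitable strength of the random weights.
- We determine the worst case under a hard energy budget up to absolute constants, and exactly when the cost range is at least $K$.
- We show how the ratio enters the convergence of FedProx with packet errors, with an exact formula for quadratic losses.

Section II gives the model, and Section III relates selection to convergence. Sections IV and V treat RB constraints and energy budgets. Section VI concludes.

## II. System Description

### A. System Model

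There are $N$ clients and $K$ RBs. Client $k$ has a finite set $\mathcal E_k$ of energy levels, a utility $s_k(e)$ at each level, and a real random weight $X_k$. The weights are independent and otherwise arbitrary. The server selects the set $S$ that solves

$$
\max_{S,\ e_k\in\mathcal E_k}\ \sum_{k\in S}\big(s_k(e_k)+X_k\big)\quad\text{s.t.}\quad |S|=K,\quad \sum_{k\in S}e_k\le E_{\max}. \tag{1}
$$

The problem is assumed feasible. Ties are broken by adding fixed infinitesimals of distinct orders to the utilities, so the optimum is unique.

In [3], the utility is an importance factor times the packet success probability, and

$$
X_k=e^{\lambda}U_k^{1/p_k}. \tag{2}
$$

Here the $U_k$ are independent and uniform on $[0,1]$, $p_k$ is the data share of client $k$, and $e^\lambda$ is the ratio $\psi/\varphi$ of the two schedule functions of [3]. The variables $U_k^{1/p_k}$ are the sampling keys of [16].

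If the energy constraint is inactive, or is priced by a Lagrange multiplier fixed in advance, (1) selects the $K$ largest scores of the form $s_k+X_k$.

### B. FedProx under Packet Errors

Client $k$ has an $L$-smooth loss $F_k$. Given the global model $w$, its update and the next global model are

$$
d_k=\arg\min_d\Big\{F_k(w+d)+\frac\mu2\|d\|^2\Big\},\qquad
w^+=w+\frac1K\sum_{k\in S}\frac{Z_k}{1-q_k}\,d_k, \tag{3}
$$

as in [3]. Given the solution of (1), the success indicators $Z_k$ are independent with means $1-q_k\ge1-q_{\max}>0$. Put $\omega=q_{\max}/(1-q_{\max})$.

Let $\pi_k=\mathbb P(k\in S)$ and $\nu_k=\pi_k/K$. The mean step in (3) is $\bar d=\sum_k\nu_kd_k$. The objective associated with the selection law is therefore $f=\sum_k\nu_kF_k$.

## III. Convergence Analysis and Problem Formulation

### A. The Design Effect

For $y\in\mathbb R^N$, write $h_y=\sum_{k\in S}y_k$ and $\|y\|_\pi^2=\sum_k\pi_ky_k^2$.

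**Definition 1.** *(Design effect) The design effect of the selection is*

$$
D=\sup_{\|y\|_\pi>0}\frac{\operatorname{Var}h_y}{\|y\|_\pi^2}. \tag{4}
$$

Subtracting a constant from $y$ leaves the numerator unchanged. Thus $D$ is the smallest number such that

$$
\operatorname{Var}\Big(\frac1K\sum_{k\in S}y_k\Big)\le\frac DK\operatorname{Var}_{k\sim\nu}(y_k)\quad\text{for all }y. \tag{5}
$$

Summing over coordinates extends (5) to vectors. The selection is worth $K/D$ independent draws from $\nu$. Cauchy–Schwarz gives $D\le K$.

### B. FedProx Convergence

For the next lemma, the selection law is fixed across rounds and the randomness is drawn afresh in each round.

**Assumption 1.** *(Mean-square dissimilarity) The function $f$ is bounded below by $f^*$, and $\sum_k\nu_k\|\nabla F_k(w)\|^2\le\zeta^2+B^2\|\nabla f(w)\|^2$ for all $w$.*

**Lemma 1.** *Let Assumption 1 hold and $\mu\ge2L$. Suppose that*

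$$
\varepsilon=\frac{4L(D+\omega)}{\mu K}+\frac{4L^2}{\mu^2}\le\frac1{2B^2}.
$$

*Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^{(t)})\|^2\le\frac{4\mu(f(w^{(0)})-f^*)}{T}+2\varepsilon\zeta^2. \tag{6}
$$

*Conversely, let $D>0$, $\varepsilon\le1/2$ and $q_k=q_{\max}$ for all $k$. There are quadratic losses satisfying Assumption 1 with $B=1$ for which*

$$
\lim_{t\to\infty}\mathbb E\|\nabla f(w^{(t)})\|^2=\frac{L\zeta^2}{2\mu+L-L\omega/K}\cdot\frac{D+\omega}{K}. \tag{7}
$$

*Proof.* The upper bound follows the usual descent argument [2], [5]. Conditioning on the solution of (1) and using (5) gives

$$
\mathbb E\|w^+-w\|^2\le\|\bar d\|^2+\frac{D+\omega}K\sum_k\nu_k\|d_k\|^2.
$$

Since $\mu d_k=-\nabla F_k(w+d_k)$, we have $\|d_k\|\le2\|\nabla F_k(w)\|/\mu$. With $H^2=\sum_k\nu_k\|\nabla F_k(w)\|^2$, it follows that $\|\mu\bar d+\nabla f(w)\|\le2LH/\mu$. Smoothness and the identity

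$$
2\mu\langle\nabla f,\bar d\rangle=\|\mu\bar d+\nabla f\|^2-\|\nabla f\|^2-\mu^2\|\bar d\|^2
$$

yield $\mathbb Ef(w^+)\le f(w)-(\|\nabla f(w)\|^2-\varepsilon H^2)/(2\mu)$. Assumption 1 and summation give (6).

For (7), take a maximizer $y$ of (4). It has $\nu$-mean zero, and we scale it so that $L^2\sum_k\nu_ky_k^2=\zeta^2$. Let $F_k(w)=L(w-y_k)^2/2$ and $a=L/(L+\mu)$. Then $d_k=a(y_k-w)$, $f'(w)=Lw$, and

$$
\mathbb E(w^+)^2=\Big((1-a)^2+\frac{a^2\omega}K\Big)w^2+\frac{a^2(D+\omega)\zeta^2}{KL^2}.
$$

The coefficient of $w^2$ is below one, and the fixed point gives (7). □

### C. Problem Formulation

Lemma 1 separates the cost of selection, $D$, from the cost of packet errors, $\omega$. The problem is to find the largest $D$ that a scheduler with independent random weights can produce. This concerns a single round. The upper bounds below therefore also hold, conditionally on the past, when utilities and weights change during training.

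## IV. Client Selection under Resource Block Constraints

### A. Exchange Rules

**Definition 2.** *(Exchange rule) A measurable map $x\mapsto S(x)$ from $\mathbb R^N$ to sets of $K$ clients is an $\ell$-exchange rule if the following holds. Whenever $x'$ is obtained from $x$ by raising coordinate $i$, either $S(x')=S(x)$, or*

$$
i\in S(x')\setminus S(x)\quad\text{and}\quad|S(x')\setminus S(x)|\le\ell.
$$

A function $v$ on $K$-sets, with values in $\mathbb R\cup\{-\infty\}$, is a *valuated matroid* [17] if it is not identically $-\infty$ and the following holds. For sets $S,S'$ of finite value and $i\in S'\setminus S$, some $j\in S\setminus S'$ satisfies

$$
v(S)+v(S')\le v(S+i-j)+v(S'-i+j). \tag{8}
$$

Additive utilities satisfy (8), also when restricted to the bases of a matroid, as with per-cell quotas. So does the value of the best assignment of $S$ to the RBs: exchange along the alternating path that starts at $i$ in the union of the two optimal matchings.

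**Lemma 2.** *If $v$ is a valuated matroid, maximizing $v_x(S)=v(S)+\sum_{k\in S}x_k$ is a $1$-exchange rule.*

*Proof.* Suppose that raising $x_i$ changes the optimum from $S$ to $S'$. Then $i\in S'\setminus S$, and (8) gives

$$
v_x(S)+v_{x'}(S')\le v_{x'}(S+i-j)+v_x(S'-i+j).
$$

The last term is at most $v_x(S)$. Hence $S+i-j$ is optimal at $x'$, and equals $S'$ by uniqueness. □

Let $S^{(i)}$ be the selection after $X_i$ is replaced by an independent copy. Let $\operatorname{Var}_i$ denote variance over $X_i$ alone.

**Lemma 3.** *For an exchange rule and any real function $g$ on $K$-sets,*

$$
\operatorname{Var}g(S)\le\mathbb E\sum_{i=1}^N\operatorname{Var}_i g(S)=\mathbb E\sum_{i\in S}\big(g(S)-g(S^{(i)})\big)^2. \tag{9}
$$

*Proof.* The first relation is the Efron–Stein inequality [18]. Its $i$th term equals $\frac12\mathbb E(g(S)-g(S^{(i)}))^2$. The pair $(S,S^{(i)})$ is exchangeable, and when the two sets differ exactly one contains $i$. □

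The last sum in (9) has only $K$ terms, however large the network is.

### B. A Bound for Every K

**Theorem 1.** *Every $\ell$-exchange rule with independent weights satisfies $D\le\ell(2+4\sqrt K)$.*

*Proof.* We treat the largest terms of $h_y$ separately from the rest, a device familiar from Rademacher sums [19].

Fix an ordering of the clients by decreasing $|y_k|$. Let $b_1\ge\dots\ge b_K$ be the values $|y_k|$ on $S$, and put $b_r=0$ for $r>K$. Then $Q=\sum_rb_r^2$ has mean $\|y\|_\pi^2$. The *$m$-tail* of a set consists of all but its first $m$ members. Let $g_m(S)$ be the sum of $y$ over the $m$-tail of $S$.

If $|S'\setminus S|\le\ell\le m$, then

$$
|g_m(S)-g_m(S')|\le2\ell\,b_{m-\ell+1}. \tag{10}
$$

Indeed, pass from $S$ to $S'$ by at most $\ell$ swaps. Each swap changes the $m$-tail by at most one swap. A tail member of any set along the way has at least $m$ predecessors in that set. Among these and the member itself, at least $m-\ell+1$ belong to $S$. Its magnitude is therefore at most $b_{m-\ell+1}$.

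Put $t=1/(2\ell\sqrt K)$, $\theta=1-t$ and $g=\sum_{n\ge0}t\theta^ng_{\ell+n}$. By (10) and Cauchy–Schwarz,

$$
\big(g(S)-g(S^{(i)})\big)^2\le\frac{4\ell^2t^2Q}{1-\theta^2}.
$$

Lemma 3 gives $\operatorname{Var}g(S)\le\|y\|_\pi^2/(1-\theta^2)$.

In $h_y-g(S)$, the member of rank $r$ has coefficient $\theta^{(r-\ell)_+}$. Hence

$$
\mathbb E(h_y-g(S))^2\le\Big(\ell-1+\frac1{1-\theta^2}\Big)\|y\|_\pi^2.
$$

Since $\operatorname{Var}h_y\le2\operatorname{Var}g(S)+2\mathbb E(h_y-g(S))^2$, we obtain

$$
D\le2(\ell-1)+\frac4{t(2-t)}\le2\ell+\frac2t. \qquad\square
$$

### C. The Sharp Constant

Let $W$ be standard normal, with distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Define

$$
c_*=\sup_g\frac{\operatorname{Var}\big(\int_{-\infty}^Wg(x)\,dx\big)}{\int_{\mathbb R}g(x)^2\,\bar\Phi(x)\,dx}, \tag{11}
$$

where $g\ne0$ is continuous with compact support. By $L^2$ approximation, allowing bounded measurable $g$ with compact support gives the same value.

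**Theorem 2.** *(Square-root law) Let $D_K$ be the supremum of $D$ over all $N$, all $1$-exchange rules and all laws of independent weights. Then*

$$
\lim_{K\to\infty}D_K/\sqrt K=c_*.
$$

The upper bound is proved in the Appendix. The lower bound follows from the next theorem, which concerns the particular weights (2).

**Theorem 3.** *Fix $A\ge1$. Suppose that $1\ge s_1>\dots>s_N\ge0$ and*

$$
p_k\le\frac AN,\qquad s_j-s_k\ge\frac1A\Big(\frac{k-j}N\Big)^A\quad(j<k). \tag{12}
$$

*Select the $K$ largest scores $s_k+e^\lambda U_k^{1/p_k}$. Along any sequence with $\lambda\to\infty$, $(K-\lambda)/\sqrt\lambda\to\infty$ and $N/K\to\infty$,*

$$
\liminf D/\sqrt\lambda\ge c_*.
$$

Condition (12) holds, for example, with $p_k=1/N$ and $s_k=1-k/N$. Taking $\lambda=K-K^{2/3}$ gives the lower bound in Theorem 2.

*Proof.* The variable $-\ln U_k^{1/p_k}$ is exponential with rate $p_k$. Thus

$$
\mathbb P(X_k>1)=1-e^{-\lambda p_k},\qquad\mathbb P(a<X_k\le b)\le p_k\ln(b/a)\quad(0<a<b). \tag{13}
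$$

Let $V_j$ count the clients $k>j$ with $X_k>1$. The sequence $j+\mathbb EV_j$ has increments in $[0,1]$, and $0\le\mathbb EV_j\le\lambda$. Let $j_0$ be the first index at which it reaches $K$. Then

$$
K-\lambda\le j_0\le K,\qquad|j_0+\mathbb EV_{j_0}-K|\le1.
$$

Since $K\max_kp_k\to0$, we have $\operatorname{Var}V_{j_0}\sim\lambda$. By the central limit theorem for independent indicators,

$$
W_\lambda=(K-j_0-V_{j_0})/\sqrt\lambda
$$

converges in distribution to $W$.

Fix a continuous $g$ supported in $[-R,R]$. Put $x_j=(j-j_0)/\sqrt\lambda$ and $y_j=g(x_j)$. Eventually, all integers $j$ with $|x_j|\le R$ lie in $\{2,\dots,N\}$. The following estimates are uniform over these $j$.

By (12) and (13),

$$
\mathbb P(X_j\ge s_{j-1}-s_j)\le\frac AN(\lambda+\ln A+A\ln N)\to0.
$$

Outside this event, the score of $j$ is below $s_{j-1}\le1$. It is then exceeded by the score of every $k<j$, and of every $k>j$ with $X_k>1$. Any other client ahead of $j$ has $k>j$ and $s_j-s_k<X_k\le1$. The expected number of such clients is at most

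$$
\frac AN\sum_{m=1}^N\Big(\ln A+A\ln\frac Nm\Big)\le A\ln A+A^2.
$$

Also, $\mathbb E|V_j-V_{j_0}|\le R\sqrt\lambda\cdot A\lambda/N=o(\sqrt\lambda)$. The rank of $j$ is therefore $j+V_{j_0}+o_{\mathbb P}(\sqrt\lambda)$. Since $W$ has a continuous distribution function,

$$
\mathbb P\big(\mathbf 1\{j\in S\}\ne\mathbf 1\{x_j\le W_\lambda\}\big)\to0.
$$

Passing to Riemann sums, the uniformly bounded variables $h_y/\sqrt\lambda$ converge in distribution to $\int_{-\infty}^Wg$. Likewise, $\|y\|_\pi^2/\sqrt\lambda\to\int g^2\bar\Phi$. Substitute into (4) and take the supremum over $g$. □

**Remark 1.** *(Value of the constant) Truncations of $g(x)=e^{ax}$ give the lower bound in*

$$
\max_{a>0}\frac{2(1-e^{-a^2})}a\le c_*\le\sup_x e^{1/2-x}\Big(\frac{\bar\Phi(x-1)}{\bar\Phi(x)}-1\Big).
$$

*For the upper bound, write the numerator of (11) as $\iint\kappa(x,x')g(x)g(x')\,dx\,dx'$, where $\kappa(x,x')=\operatorname{Cov}(\mathbf 1_{W>x},\mathbf 1_{W>x'})\ge0$. Then use*

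$$
2g(x)g(x')\le g(x)^2e^{x'-x}+g(x')^2e^{x-x'},\qquad\int\kappa(x,x')e^{x'}dx'=e^{1/2}\big(\bar\Phi(x-1)-\bar\Phi(x)\big).
$$

*The supremum is finite, because the function is continuous with limits $0$ and $1$ at $-\infty$ and $+\infty$. Numerically, the two bounds are about $1.28$ and $1.33$.*

**Remark 2.** *(When the loss occurs) The number of clients promoted by their random weights fluctuates by about $\sqrt\lambda$. That many clients near the cut-off then enter or leave together. The loss appears when these clients carry most of the mean-square dissimilarity. Under the stronger condition $\|d_k-\bar d\|\le b$ for every client, Lemma 3 bounds the variance of the selected average by $4\ell^2b^2/K$.*

*For the schedule in [3] with a fixed shape factor, finite values of $\lambda$ are at most $\ln N+O(1)$. Reaching $\lambda\sim K$ then requires a very large network or closely spaced utilities. Multiplying the utilities by $\tau$ is equivalent to adding $\ln(1/\tau)$ to $\lambda$.*

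## V. Client Selection under an Energy Budget

We now consider the exact solution of (1). An energy cost common to all clients can be absorbed into $E_{\max}$. We assume that the remaining costs are integers, with $\mathcal E_k\subseteq\{0,\dots,\Delta\}$ and $\Delta\ge1$. Let $D_{K,\Delta}$ be the supremum of $D$ over these instances and all laws of independent weights.

**Theorem 4.** *There is an absolute constant $c>0$ such that*

$$
c\min(K,\Delta\sqrt K)\le D_{K,\Delta}\le\min(K,12\Delta\sqrt K).
$$

*If $\Delta\ge K$, then $D_{K,\Delta}=K$. The lower bounds already hold with the weights (2), one energy level per client, and energy affine in the data size, as in [3] at a common fixed transmit power.*

### A. Proof of the Upper Bound

By Theorem 1, it suffices to show that (1) is a $2\Delta$-exchange rule. We use the one-dimensional form of the zero-sum argument for proximity in integer programming [20].

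Suppose that raising $x_i$ changes the solution. Then $i$ belongs to the new selection and not to the old one. Decompose the change into *moves* on disjoint sets of clients. A move either replaces one client by another, or changes the level of a retained client. Each move changes the energy by an integer in $[-\Delta,\Delta]$.

Let $d$ be the total energy change. Append $|d|$ dummy terms equal to $-\operatorname{sgn}d$ to the list of changes, so that the list sums to zero. Order it by taking a nonnegative term whenever the partial sum is nonpositive, and a negative term otherwise. All partial sums then lie in $\{1-\Delta,\dots,\Delta\}$.

Suppose that the list has length $n>2\Delta$. Two of the partial sums of lengths $0,\dots,n-1$ coincide, so the list splits into two nonempty zero-sum parts. Take the part that omits the move introducing $i$. It contains a real move, since dummy terms alone cannot sum to zero. Its real moves have total energy change between $0$ and $d$.

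Applying these moves to the old solution is feasible, and so is undoing them in the new solution. The two operations change the objective by opposite amounts, since neither involves $i$. By uniqueness both must decrease it, which is impossible. Hence there are at most $2\Delta$ moves. □

### B. Proof of the Lower Bounds

Fix $1\le m\le K$. Put $\beta=e^{-m}$, $E_{\max}=m\Delta$ and $\lambda=0$ in (2). Use the following clients, with $p_k$ proportional to data size. A common constant can be added to make all utilities positive.

| Group | Number | Energy | Data size | Utility |
|---|---|---|---|---|
| $\mathcal A$ | $K$ | $1$ | $2$ | $\beta+1/N$ |
| $\mathcal B$ | $K$ | $0$ | $1$ | $\beta$ |
| $\mathcal C$ | $N-2K$ | $\Delta$ | $\Delta+1$ | $0$ |

Let $N\to\infty$ with $K$, $\Delta$ and $m$ fixed. By the second estimate in (13), with probability tending to one:

- every weight in $\mathcal A\cup\mathcal B$ is below $1/N$;
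- no weight in $\mathcal C$ is within $2K/N$ of $\beta$.

Work on this event. Every member of $\mathcal A$ scores higher than every member of $\mathcal B$. The best solution with $n\le m$ members of $\mathcal C$ therefore contains $\min(K-n,\Delta(m-n))$ members of $\mathcal A$. Its value is the sum of the $n$ largest weights in $\mathcal C$, plus $(K-n)\beta$, plus a term in $[0,2K/N]$.

The optimum thus has $n=\min(V,m)$, where $V$ counts the weights in $\mathcal C$ above $\beta$. This binomial variable converges to a Poisson variable $V_\infty$ of mean $m$. Consequently $M=|S\cap\mathcal A|$ converges in distribution to

$$
M_\infty=\min\big(K-\min(V_\infty,m),\ \Delta(m-V_\infty)_+\big).
$$

Taking $y=\mathbf 1_{\mathcal A}$ in (5) gives

$$
D_{K,\Delta}\ge\frac{\operatorname{Var}M_\infty}{\mathbb EM_\infty\,(1-\mathbb EM_\infty/K)}. \tag{14}
$$

If $\Delta\ge K$, choose $m=1$. Then $M_\infty=K\mathbf 1\{V_\infty=0\}$, and the right side of (14) equals $K$.

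In general, choose $m=\lceil K/2\rceil$ and put $b=\min(K,\Delta\sqrt K)$. We have $\mathbb EM_\infty\le\min(K,\Delta\sqrt m)\le b$. Moreover, $M_\infty=0$ when $V_\infty\ge m$, and $M_\infty\ge b/2$ when $V_\infty\le m-\sqrt m$.

The probabilities of these two events are positive for every $m\ge1$ and have positive limits. They therefore exceed an absolute constant $c_0>0$. Hence $\operatorname{Var}M_\infty\ge c_0^2b^2/4$, and (14) gives $D_{K,\Delta}\ge c_0^2b/4$. □

**Remark 3.** *For $\Delta\ge K$, the updates $y_k\in\{0,1\}$ above have a selected average whose variance tends to $e^{-1}(1-e^{-1})$, for every $K$. A hard energy budget can therefore remove the benefit of averaging even when every client's dissimilarity is bounded. By Remark 2, RB constraints alone cannot do this.*

## VI. Conclusion

With independent random weights and RB constraints, $K$ selected clients are worth $(1/c_*+o(1))\sqrt K$ independent draws in the worst case. The random weight mechanism of [3] attains this value. With a hard energy budget and integer costs of range $\Delta$, the worst case is of order $\max(1,\sqrt K/\Delta)$. These quantities control the selection term in the error of FedProx. The results are worst-case statements and do not measure the loss on a particular dataset. The exact value of $D_K$ at finite $K$ remains open.

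## Appendix: Proof of the Upper Bound in Theorem 2

Fix a $1$-exchange rule with independent weights, and write $\operatorname{sd}$ for standard deviation. We reduce to nonnegative $y$, compare each count $|S\cap C|$ with a Gaussian variable, and integrate over the level sets of $y$.

### A. Removing Signs

Let $\mathcal F_l=\sigma(X_1,\dots,X_l)$ and

$$
m_{lj}=\mathbb P(j\in S\mid\mathcal F_l)-\mathbb P(j\in S\mid\mathcal F_{l-1}).
$$

Then $h_y-\mathbb Eh_y=H_y+R_y$, where

$$
H_y=\sum_ly_lm_{ll},\qquad R_y=\sum_l\sum_{j\ne l}y_jm_{lj}.
$$

Martingale differences are orthogonal and $\mathbb Em_{ll}^2\le\pi_l$, so $\mathbb EH_y^2\le\|y\|_\pi^2$.

For $j\ne l$, raising $X_l$ cannot bring $j$ into the selection. Given $\mathcal F_{l-1}$, the variable $m_{lj}$ is thus a centered nonincreasing function of $X_l$. Chebyshev's association inequality gives $\mathbb Em_{lj}m_{lk}\ge0$ for $j,k\ne l$. Hence $\mathbb ER_y^2\le\mathbb ER_{|y|}^2$. Two applications of the triangle inequality yield

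$$
\operatorname{sd}h_y\le\operatorname{sd}h_{|y|}+2\|y\|_\pi. \tag{15}
$$

### B. An Isoperimetric Inequality

This step adapts Bobkov's inequality and its tensorization [21], [22]. The Gaussian isoperimetric function $\mathcal I(u)=\Phi'(\Phi^{-1}(u))$ satisfies $\mathcal I''=-1/\mathcal I$. Fix $0<\delta<1/2$ and put

$$
\mathcal J(u)=\mathcal I\big(\delta+(1-2\delta)u\big)-\mathcal I(\delta),\qquad z=\Phi^{-1}(1-\delta).
$$

On $[0,1]$, the function $\mathcal J$ is concave, symmetric about $1/2$, at most one and $z$-Lipschitz. It vanishes exactly at the endpoints, and $|\mathcal J''|\le1/(\mathcal J+\mathcal I(\delta))$. Fix an integer $n\ge(z+1)/\mathcal I(\delta)$.

**Lemma 4.** *Let $\Psi(X)\in[0,1]$ change by at most $1/n$ when one coordinate changes. Then*

$$
\mathcal J(\mathbb E\Psi)\le\mathbb E\sqrt{\mathcal J(\Psi)^2+\textstyle\sum_i\operatorname{Var}_i\Psi}. \tag{16}
$$

*Proof.* First suppose there is one coordinate. The values of $\Psi$ lie in a closed subinterval of $[0,1]$ of length at most $1/n$. Let $\beta$ be the minimum of $\mathcal J+\mathcal I(\delta)$ there, and let $v=\operatorname{Var}\Psi$. Taylor's theorem gives

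$$
\mathcal J(\mathbb E\Psi)\le\mathbb E\mathcal J(\Psi)+\frac v{2\beta}.
$$

Also, $\sqrt{\mathcal J(\Psi)^2+v}\le\beta-\mathcal I(\delta)+(z+1)/n\le\beta$. Therefore

$$
\sqrt{\mathcal J(\Psi)^2+v}-\mathcal J(\Psi)=\frac v{\sqrt{\mathcal J(\Psi)^2+v}+\mathcal J(\Psi)}\ge\frac v{2\beta},
$$

which proves this case.

For $N$ coordinates, let $\bar\Psi=\mathbb E_N\Psi$ be the average over $X_N$. It satisfies the same hypotheses. Convexity of the Euclidean norm gives

$$
\begin{aligned}
\mathbb E_N\sqrt{\mathcal J(\Psi)^2+\textstyle\sum_{i\le N}\operatorname{Var}_i\Psi}
&\ge\Big[\Big(\mathbb E_N\sqrt{\mathcal J(\Psi)^2+\operatorname{Var}_N\Psi}\Big)^2+\sum_{i<N}\big(\mathbb E_N\sqrt{\operatorname{Var}_i\Psi}\big)^2\Big]^{1/2}\\
&\ge\sqrt{\mathcal J(\bar\Psi)^2+\textstyle\sum_{i<N}\operatorname{Var}_i\bar\Psi}.
\end{aligned}
$$

The second line uses the one-coordinate case and convexity of the standard deviation. Induction completes the proof. □

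### C. Quantiles of Counts

Let $M=|S\cap C|$ for a fixed set $C$ of clients. Changing one weight changes $M$ by at most one. For an integer $r$, put

$$
\Psi=\min\big(1,(M-r)_+/n\big),\qquad P_r=\mathbb P(r\le M\le r+n).
$$

Both $\mathcal J(\Psi)$ and $\sum_i\operatorname{Var}_i\Psi$ vanish outside the event defining $P_r$. The identity in Lemma 3 gives $\mathbb E\sum_i\operatorname{Var}_i\Psi\le KP_r/n^2$. By (16) and Cauchy–Schwarz,

$$
\mathcal J(\mathbb E\Psi)\le(1+\sqrt K/n)P_r. \tag{17}
$$

Let $U$ be uniform on $[0,1]$ and independent of $X$. Set $\widetilde M=M-(n+1)U$ and $\mathcal T(x)=\mathbb P(\widetilde M>x)$. For $r-1<x<r$, we have $-\mathcal T'(x)=P_r/(n+1)$.

For these $x$, both $\mathcal T(x)$ and $\mathbb E\Psi$ lie between $\mathbb P(M>r+n)$ and $\mathbb P(M\ge r)$. They differ by at most $P_r$, so (17) implies

$$
\mathcal J(\mathcal T(x))\le-\sigma\mathcal T'(x),\qquad\sigma=(n+1)(1+z+\sqrt K/n). \tag{18}
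$$

In particular, $\mathcal T$ is strictly decreasing wherever $0<\mathcal T<1$. The decreasing quantile function of $\widehat M=\max(\widetilde M,0)$ is $Q=\max(\mathcal T^{-1},0)$. It is continuous and linear on finitely many pieces. By (18), for almost every $u\in(0,1)$,

$$
0\le-Q'(u)\le\sigma/\mathcal J(u). \tag{19}
$$

By construction,

$$
0\le M-\widehat M\le\min(M,n+1). \tag{20}
$$

### D. Integration over Levels

Let $y\ge0$. For $\tau\ge0$, apply the preceding construction, with the same $U$, to $M_\tau=|\{k\in S:y_k>\tau\}|$. Denote the results by $\widehat M_\tau$ and $Q_\tau$. These are step functions of $\tau$ with bounded support, and

$$
h_y=\int_0^\infty M_\tau\,d\tau,\qquad\|y\|_\pi^2=\int_0^\infty2\tau\,\mathbb EM_\tau\,d\tau.
$$

By (20), $\int(M_\tau-\widehat M_\tau)\,d\tau$ lies between zero and the sum of the $\min(n+1,K)$ largest selected values of $y$. Its $L^2$ norm is at most $\sqrt{n+1}\,\|y\|_\pi$.

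The Hardy–Littlewood rearrangement inequality gives $\mathbb E\widehat M_\tau\widehat M_{\tau'}\le\int_0^1Q_\tau Q_{\tau'}$. With $G(u)=\int_0^\infty Q_\tau(u)\,d\tau$, it follows that

$$
\operatorname{sd}h_y\le\operatorname{sd}G(U)+\sqrt{n+1}\,\|y\|_\pi. \tag{21}
$$

Any integrable $\alpha:[0,\infty)\to[0,1]$ satisfies $(\int\alpha)^2\le\int2\tau\alpha(\tau)\,d\tau$, because $\int_0^\tau\alpha\le\tau$. By (19), this applies to $\alpha(\tau)=-\mathcal J(u)Q_\tau'(u)/\sigma$ and gives

$$
\mathcal J(u)G'(u)^2\le\sigma\int_0^\infty2\tau\,\big(-Q_\tau'(u)\big)\,d\tau.
$$

Integration by parts gives $\int_0^1u(-Q_\tau'(u))\,du\le\mathbb E\widehat M_\tau\le\mathbb EM_\tau$. Therefore

$$
\mathcal D_\delta(G):=\int_0^1u\,\mathcal J(u)\,G'(u)^2\,du\le\sigma\|y\|_\pi^2. \tag{22}
$$

Let $c_\delta$ be the supremum of $\operatorname{Var}G(U)/\mathcal D_\delta(G)$ over nonconstant Lipschitz functions on $[0,1]$. Combining (15), (21) and (22) yields

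$$
\sqrt{D_K}\le\sqrt{c_\delta\sigma}+\sqrt{n+1}+2.
$$

Let $K\to\infty$ and then $n\to\infty$. For every $\delta$,

$$
\limsup_{K\to\infty}D_K/\sqrt K\le c_\delta. \tag{23}
$$

### E. Identification of the Constant

Fix $0<a<1/2$. Write a Lipschitz function as $G=G_1+G_2$, where $G_1'$ vanishes outside $[a,1-a]$ and $G_2$ vanishes on $[a,1-a]$.

The substitution $u=\bar\Phi(x)$ in (11) gives

$$
\operatorname{Var}G_1(U)\le c_*\int_a^{1-a}u\,\mathcal I(u)\,G'(u)^2\,du\le c_*\max_{[a,1-a]}\frac{\mathcal I}{\mathcal J}\cdot\mathcal D_\delta(G).
$$

Integration by parts and Cauchy–Schwarz give Hardy's inequality on the two remaining intervals:

$$
\int_0^1G_2^2\le4\int_0^au^2G'^2+4\int_{1-a}^1(1-u)^2G'^2\le\frac{4a}{\mathcal J(a)}\,\mathcal D_\delta(G).
$$

The last step uses $\mathcal J(u)\ge\min(u,1-u)\mathcal J(a)/a$ on these intervals, which follows from concavity and symmetry.

As $\delta\to0$, the function $\mathcal J$ converges uniformly to $\mathcal I$. Hence

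$$
\limsup_{\delta\to0}\sqrt{c_\delta}\le\sqrt{c_*}+2\sqrt{a/\mathcal I(a)}.
$$

Finally, $a/\mathcal I(a)\to0$ as $a\to0$. Together with (23), this proves $\limsup_K D_K/\sqrt K\le c_*$. □
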